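# CONSISTENCY OF ADABOOST IN THE LIMIT OF LARGE TIME

Claude

*Autonomous unpublished manuscript*

AdaBoost passes through a consistent prediction, and in some examples it loses consistency when it is run forever. We ask whether this loss can be avoided with a fixed base hypothesis space of finite VC dimension. If all distributions are allowed, it cannot. For *every* such space that meets a standard measurability condition, there is a distribution on which AdaBoost run forever is inconsistent. If the predictor has a density, it can. We construct one space of VC dimension at most 9 with which unmodified AdaBoost fits all the training labels and is consistent along *every* sequence of times tending to infinity, whatever the density and the label noise.

*Key words and phrases.* AdaBoost, Bayes error, consistency, early stopping, interpolation, margin, VC dimension.

## 1. Introduction.

Write $PE(n,t)$ for the prediction error of AdaBoost [Freund and Schapire (1997)] after $t$ rounds on $n$ observations. Jiang (2004) proved that $\inf_tPE(n,t)$ tends to the Bayes error when the predictor has a density, the log odds are continuous, and the base hypothesis space is complete, compact and of finite VC dimension. Bartlett and Traskin (2007) removed the conditions on the distribution and showed that one may stop at $t=n^{1-\varepsilon}$. Related results are due to Zhang and Yu (2005), Bickel, Ritov and Zakai (2006) and Telgarsky (2013). All of these theorems stop the algorithm early.

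The case for stopping rests on experiments and on particular examples, notably the one-dimensional examples of Jiang (2002). Whether regularization is really needed was asked by Jiang (2001) and has been disputed since. Mease and Wyner (2008) and Wyner, Olson, Bleich and Mease (2017) argue that the late rounds fit noise only on negligible sets. Bickel and Ritov (2008) argue that the algorithm does overfit. Is there a base hypothesis space of finite VC dimension for which $PE(n,\infty)$ tends to the Bayes error? One difficulty is that AdaBoost has no known variational description at $t=\infty$. It need not maximize the margin [Rudin, Daubechies and Schapire (2004)], and is guaranteed only about half of the maximum [Rätsch and Warmuth (2005)].

Work on interpolating classifiers treats other situations. Liang and Sur (2022), Chinot, Kuchelmeister, Löffler and van de Geer (2021) and Stojanovic, Donhauser and Yang (2022) study maximum-margin linear rules whose dimension grows with $n$. In fixed dimension, consistent interpolation is possible with singular local weights [Devroye, Györfi and Krzyżak (1998)] or with kernels that change with $n$ [Haas, Holzmüller, von Luxburg and Steinwart (2023)]. Inconsistency is known for specific kernels [Rakhlin and Zhai (2019)].

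We answer the question both in the distribution-free setting and in the setting of Jiang (2004), and the answers are opposite. *No base hypothesis space of finite VC dimension makes AdaBoost run forever universally consistent.* Yet *there is one for which AdaBoost never needs to be stopped when the predictor has a density.* Absolute continuity of the predictor, which is not needed for process consistency, is therefore decisive at the end of the process.

## 2. Notation and main results.

Let $S=(X_i,Z_i)_1^n$ consist of independent copies of $(X,Z)\in[0,1]^d\times\{\pm1\}$. The base hypothesis space $H$ is a set of Borel functions $[0,1]^d\to\{\pm1\}$. We take it to be closed under negation, which amounts to allowing negative coefficients. Put $C_n(F)=n^{-1}\sum_ie^{-Z_iF(X_i)}$. Starting from $F_n^0=0$, define

$$c_t=C_n(F_n^t),\qquad \lambda_t=-\log c_t,\qquad w_i^t=\frac{e^{-Z_iF_n^t(X_i)}}{nc_t},\qquad r^t(f)=\sum_iw_i^tZ_if(X_i).$$

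Round $t=1,2,\dots$ of AdaBoost has two steps.

1. Choose $f^t\in H$ maximizing $r^{t-1}(f)$, and call the maximum $\gamma_t$.
2. Set $\alpha_t=\frac12\log\{(1+\gamma_t)/(1-\gamma_t)\}$ and $F_n^t=F_n^{t-1}+\alpha_tf^t$.

The maximization is exact, and ties are broken by any measurable rule. If some hypothesis is correct on the whole sample, then $\gamma_1=1$ and we set $F_n^t=f^1$ for all $t\ge1$. Otherwise $\gamma_t<1$ for all $t$. Let $L_\infty(F)=P[Z\ne\operatorname{sgn}F(X)]$, with $\operatorname{sgn}0=1$, and let $L^*$ be the Bayes error.

We use the following conditions. All but the last appear in Jiang (2004).

(I) $X$ has a Lebesgue density.

(IIa) The span of $H$ is dense in $L_2(P_X)$.

(IIb) $VC(H)<\infty$.

(IIc) $H$ is compact in $L_2(P_X)$.

(III) $H$ separates points, and some countable $H_0\subset H$ has the same restrictions as $H$ to every finite set.

**THEOREM 1** (Consistency without stopping). *For every $d$ there is a countable space $H^*$ with $VC(H^*)\le9$, depending neither on $n$ nor on the distribution, with the following properties under condition* (I). *It satisfies* (IIa)–(IIc). *AdaBoost with $H^*$ almost surely has training error zero for all $t>2n^2\log n$. For every sequence $t_n\to\infty$,*

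$$\lim_{n\to\infty}E_S\sup_{t\ge t_n}L_\infty(F_n^t)=L^*.$$

**THEOREM 2** (Necessity of stopping). *Let $H$ satisfy* (IIb) *and* (III), *let $V=VC(H)$, and let $0<q<1/2$. There is a distribution of $X$ such that, when $Z$ is independent of $X$ and $P[Z=-1]=q$,*

$$\limsup_{n\to\infty}\ \liminf_{t\to\infty}E_SL_\infty(F_n^t)\ge L^*+\delta_0,$$

*where $\delta_0>0$ depends only on $V$ and $q$.*

REMARKS.

1. If $H$ does not separate two points, then giving them opposite labels makes AdaBoost inconsistent at all times. The second half of (III) is a measurability condition, satisfied by trees, perceptrons and all countable spaces. Subject to it, Theorem 2 rules out universal consistency at $t=\infty$ for every space of finite VC dimension and every way of breaking ties.

2. Theorem 1 puts no condition on $P[Z=1\mid X]$. The supremum is inside the expectation, so it covers data-dependent times as well as $t\to\infty$.

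3. The space $H^*$ consists of cubes and of cubes with one cubical hole, so its members are trees of bounded size. It is built for the proof, and we claim no useful rate of convergence. The distribution in Theorem 2 is not absolutely continuous, and Theorem 1 shows that this cannot be avoided in general. Neither theorem decides the case of the full class of trees under condition (I).

### 2.1. *Some preparatory lemmas.*

**PREPARATORY LEMMA 1.** *If $\gamma_t<1$, then*

$$w_i^t=\frac{w_i^{t-1}}{1+\gamma_tZ_if^t(X_i)},\qquad r^t(f^t)=0,\qquad c_t=c_{t-1}\sqrt{1-\gamma_t^2},$$

*and $\gamma_t^2\le\alpha_t\gamma_t\le2(\lambda_t-\lambda_{t-1})$.*

PROOF. The identities follow by substituting $\alpha_t$. For the inequalities, compare $\alpha_t\gamma_t=\sum_{k\ge1}\gamma_t^{2k}/(2k-1)$ with $2(\lambda_t-\lambda_{t-1})=\sum_{k\ge1}\gamma_t^{2k}/k$. □

**PREPARATORY LEMMA 2** [Mukherjee, Rudin and Schapire (2013), Theorem 1]. *For all $A,\varepsilon>0$ there is $T(A,\varepsilon)$, not depending on the sample, such that $c_t\le C_n(F)+\varepsilon$ whenever $t\ge T(A,\varepsilon)$ and $F=\sum_ja_jf_j$ with $f_j\in H$ and $\sum_j|a_j|\le A$.*

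### 2.2. *Plan of the proofs.*

Both proofs use the identity $r^t(f^t)=0$ to bound $\gamma_{t+1}$ from below. In the two situations that we need, this recovers the factor of two missing from the general margin guarantee. Section 3 derives Theorem 1 from Proposition 1, and Section 4 derives Theorem 2 from Proposition 2. The secondary lemmas are proved in Section 5, and the conditions on $H^*$ are checked in Section 6.

## 3. A space for which fitting the noise is harmless.

We build a list of dyadic cubes, half-open except on the upper faces of $Q_0=[0,1]^d$. For $j=0,1,\dots$ in turn, cut $Q_j$ into cubes of side $2^{-8^{j+1}}$, called its *children*, and append them to the end of the list. If $\tau_j$ is the volume of a child of $Q_j$, then $\tau_{j+1}=\tau_j^8$. As $j\to\infty$, the diameter of $Q_j$ tends to zero and its number of children tends to infinity. Let $\mathcal A$ consist of all sets $Q_j$ and all sets $Q_j\setminus Q'$ with $Q'$ a child of $Q_j$. Define

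$$H^*=\{\sigma(2I_A-1):A\in\mathcal A,\ \sigma=\pm1\}.$$

Assume (I). On the event $\gamma_1=1$, the error of $f^1$ is $o_p(1)$ by uniform convergence over a VC class. We may therefore suppose that $\gamma_1<1$, and also that the $X_i$ are distinct.

Write $r^t(A)=r^t(I_A)$. The constants $\pm1$ belong to $H^*$, and each $X_i$ is alone in some cube of the list. Hence

$$|r^{t-1}(A)|\le\gamma_t\quad(A\in\mathcal A),\qquad w_i^{t-1}\le\gamma_t,\qquad\gamma_t\ge1/n.\tag{1}$$

Thus $c_t\le e^{-t/(2n^2)}$, which gives the claim about the training error.

For large $n$, let $j$ be the least index with $\tau_j<n^{-1/2}$, and let $Q_*$ be the parent of $Q_j$. Just before $Q_*$ is cut, the uncut cubes of the list partition $[0,1]^d$. Call those other than $Q_*$ *districts*. Call their children *cells*, and the children of cells *specks*. Districts precede $Q_j$ in the list and cells follow it. So cells have volume at least $n^{-1/2}$, while specks have volume less than $n^{-4}$.

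An observation is *good* if it lies in a speck containing no other observation. For a cell $Q$, let $n_Q^\pm$ count its good observations with label $\pm1$. Let $u_Q$ be the larger and $v_Q$ the smaller of these counts, and let $z_Q$ be a label with count $u_Q$. Sums over $Q$ run over cells.

Let $p_\pm$ be the density of the measure $P[X\in\cdot\,,Z=\pm1]$. Let $\hat p_\pm$ equal $n_Q^\pm/(n\operatorname{vol}Q)$ on each cell $Q$ and zero on $Q_*$, and let $\bar p_\pm$ be obtained by averaging $\hat p_\pm$ over each district. Define $\varepsilon_n$ as the sum of the following five quantities:

- the fraction of observations that are not good;
- the largest fraction of the observations in one cell;
- $\sum_\pm\|\hat p_\pm-\bar p_\pm\|_1$;
- the reciprocal of the least number of cells in a district;
- $n^{-1/2}$.

**LEMMA 1.** *Under* (I), *$\|\hat p_\pm-p_\pm\|_1=o_p(1)$ and $\varepsilon_n=o_p(1)$.*

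If $I_A$, $A\in\mathcal A$, is not constant on every cell, then $A$ is a cell minus a speck or a subset of a speck. Given $f=\sigma(2I_A-1)$, define $\bar f\in H^*$ by replacing $A$ with the whole cell in the first case and with the empty set in the second. In all other cases let $\bar f=f$. Then $B^t=\sum_{s\le t}\alpha_s\bar f^s$ is constant on each cell.

Call $t$ a *spike round* if $f^t\ne\bar f^t$ at a good observation $X_i$. The two functions then agree at all other observations, so optimality forces $f^t(X_i)=Z_i$. Consequently $s_i^t=Z_i(F_n^t-B^t)(X_i)\ge0$ for all good $i$, and

$$a_t:=\frac1n\sum_{i\ \mathrm{good}}s_i^t=\frac2n\sum_{\text{spike rounds }s\le t}\alpha_s.$$

We will show that $a_t$ is almost as small as the cost $c_t$ permits. For $\theta>0$ and $0<c\le1$, put

$$\ell(\theta)=\frac2n\sum_Q\min\{\sqrt{u_Qv_Q},\,\theta v_Q\},\qquad\vartheta(c)=\sup\{\theta:\ell(\theta)<c\},\qquad\kappa(\lambda)=\frac{e^{-\lambda}}{\vartheta(e^{-\lambda})},$$

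where $\kappa=0$ if $\vartheta=\infty$.

**PROPOSITION 1** (Size of the spikes). *There are random variables $0\le\xi_n=o_p(1)$ such that, simultaneously for all $t$,*

$$a_t\le\int_0^{\lambda_t}\kappa(x)\,dx+\xi_n(1+\lambda_t).$$

To use this bound, let

$$\varphi_\theta(b)=\min_{s\ge0}\{e^{-b-s}+\theta s\},\qquad\psi_Q(\theta)=\inf_b\{u_Q\varphi_\theta(b)+v_Q\varphi_\theta(-b)\}.$$

The convex function $\varphi_\theta$ equals $e^{-b}$ when $e^{-b}\le\theta$, and $\theta(1-b-\log\theta)$ otherwise. It is the exponential loss with capped weights, as in Domingo and Watanabe (2000). The general idea that memorizing single observations turns a hard margin into a soft one appears, for linear rules, in Shamir (2022).

**LEMMA 2.** (a) *$\kappa$ is nondecreasing with values in $[0,1]$, and $\vartheta(c)\ge c$. If $\vartheta(c)<\infty$, then $\ell(\vartheta(c))=c$. Also $\ell(\infty)-\ell(\theta)\le2/\theta$.*

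(b) *$\psi_Q(\theta)\le2\sqrt{u_Qv_Q}\,\varphi_\theta(0)$.*

(c) *If $\lambda\ge0$ and $\ell(\theta)\le e^{-\lambda}$, then $\ell(\theta)+\theta\int_0^\lambda\kappa\le n^{-1}\sum_Q\psi_Q(\theta)$.*

PROOF OF THEOREM 1. By Lemma 1, $\ell(\infty)=2\int\sqrt{\hat p_+\hat p_-}$ converges in probability to $2\int\sqrt{p_+p_-}$. By Lemma 6 in Section 6, this limit is the infimum of $Ee^{-ZF(X)}$ over the span of $H^*$. Preparatory Lemma 2 and the law of large numbers give $\xi_n':=(c_{t_n}-\ell(\infty))_+=o_p(1)$.

Fix $\Theta>1$. For $t\ge t_n$ write $c=c_t$, $\lambda=\lambda_t$ and $\theta=\min\{\Theta c,\vartheta(c)\}$. Then

$$c\le\theta\le\Theta c,\qquad\ell(\theta)\le c,\qquad\varphi_\theta(0)\ge\varphi_c(0)=c(1+\lambda).$$

Let $b_Q$ be the value of $z_QB^t$ on $Q$. Every good observation satisfies $e^{-Z_iF_n^t(X_i)}+\theta s_i^t\ge\varphi_\theta(Z_iB^t(X_i))$. Summing, and using Proposition 1 and Lemma 2(c), we obtain

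$$\frac1n\sum_Q\{u_Q\varphi_\theta(b_Q)+v_Q\varphi_\theta(-b_Q)-\psi_Q(\theta)\}\le c-\ell(\theta)+\theta\xi_n(1+\lambda).\tag{2}$$

Every summand is nonnegative. Call $Q$ *wrong* if $b_Q\le(1+\lambda)/n$. By convexity, the bounds $-\theta\le\varphi_\theta'(0)\le0$ and Lemma 2(b), the summand of a wrong cell is at least

$$\varphi_\theta(0)(\sqrt{u_Q}-\sqrt{v_Q})^2-\theta(u_Q+v_Q)(1+\lambda)/n.$$

So (2) gives

$$T_t:=\frac1n\sum_{Q\ \mathrm{wrong}}(\sqrt{u_Q}-\sqrt{v_Q})^2\le\frac{c-\ell(\theta)}{c(1+\lambda)}+\Theta\Bigl(\xi_n+\frac1n\Bigr).$$

The first term on the right vanishes if $\theta=\vartheta(c)$. Suppose instead that $\theta=\Theta c$. If $c\le\Theta^{-1/3}$, the term is at most $3/\log\Theta$. If $c>\Theta^{-1/3}$, Lemma 2(a) bounds it by

$$c^{-1}\{\xi_n'+2/(\Theta c)\}\le\Theta^{1/3}\xi_n'+2\Theta^{-1/3}.$$

Since $\Theta$ is arbitrary, $\sup_{t\ge t_n}T_t=o_p(1)$.

Next we pass from $B^t$ to $F_n^t$. By (1) and Preparatory Lemma 1, $\sum_{s\le t}\alpha_s\le2n\lambda_t$. Each $f^s-\bar f^s$ is supported on one speck, so $\int|F_n^t-B^t|\,dx\le4\lambda_tn^{-3}$. The set $E_t=\{|F_n^t-B^t|>(1+\lambda_t)/n\}$ therefore has volume at most $4n^{-2}$. By (I), $\sup_tP_X(E_t)\to0$. Outside $E_t$, the prediction equals $z_Q$ on every cell that is not wrong.

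Finally, $L_\infty(F_n^t)-L^*=\int(p_{-z(x)}-p_{z(x)})_+\,dx$, where $z=\operatorname{sgn}F_n^t$. Replacing $p_\pm$ by $\hat p_\pm$ outside $E_t$ yields

$$L_\infty(F_n^t)-L^*\le P_X(E_t)+\sum_\pm\|\hat p_\pm-p_\pm\|_1+\frac1n\sum_{Q\ \mathrm{wrong}}(u_Q-v_Q).$$

The last term is at most $\sqrt{2T_t}$ by the Cauchy–Schwarz inequality. The right side is thus $o_p(1)$ uniformly in $t\ge t_n$, and bounded convergence gives the stated limit. The conditions on $H^*$ are verified in Lemma 6. □

Proposition 1 rests on the following bound for the round that *follows* a spike round.

**LEMMA 3.** *Given $M\ge1$ and $\delta\in(0,1)$, there is $\varepsilon>0$ such that the following holds when $\varepsilon_n\le\varepsilon$. If $t$ is a spike round and $\gamma_t\le M/n$, then*

$$n\gamma_{t+1}\,\kappa(\lambda_{t-1}+\delta)\ge4/(1+\delta).$$

PROOF OF PROPOSITION 1. Fix $M$ and $\delta$. By Lemma 1, the conclusion of Lemma 3 holds with probability tending to one. Consider a spike round $s$. If $\gamma_s>M/n$, Preparatory Lemma 1 gives $2\alpha_s/n\le4(\lambda_s-\lambda_{s-1})/M$. If $\gamma_s\le M/n$, then $\alpha_s\le(1+\delta)\gamma_s$ for large $n$, and

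$$\frac{2\alpha_s}n\le\frac{(1+\delta)^2}2\gamma_s\gamma_{s+1}\kappa(\lambda_{s-1}+\delta)\le\frac{(1+\delta)^2}2\int_{\lambda_{s-1}}^{\lambda_{s+1}}\kappa(x+\delta)\,dx.$$

Here we used the monotonicity of $\kappa$ and the bound $\gamma_s\gamma_{s+1}\le(\gamma_s^2+\gamma_{s+1}^2)/2\le\lambda_{s+1}-\lambda_{s-1}$.

Sum over the spike rounds $s\le t$. If round $t$ itself is of the second kind, bound its contribution by $4M/n^2$ instead. The remaining intervals of integration lie in $[0,\lambda_t]$ and cover almost every point at most twice. Since $0\le\kappa\le1$,

$$a_t\le\int_0^{\lambda_t}\kappa+\Bigl(3\delta+\frac4M\Bigr)\lambda_t+4\delta+\frac{4M}{n^2}\qquad\text{for all }t.$$

As $M$ and $\delta$ are arbitrary, the proposition follows. □

## 4. Overfitting with an arbitrary base hypothesis space.

We first show that every space satisfying (IIb) and (III) has an essentially one-dimensional structure on suitable finite sets.

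An *array* consists of $K$ rows, each with sites $1,\dots,N$, together with one further site $o$. A negation-closed class $\mathcal G$ of $\pm1$-valued functions on an array is *$n$-regular* if it has three properties.

(R1) $VC(\mathcal G)\le V$.

(R2) For each row, some $g\in\mathcal G$ equals $+1$ on its first $N/2$ sites and $-1$ on its last $N/2$ sites.

(R3) Suppose two sets of sites contain $o$ and have the same number of sites, at most $n$, in each row. Then $\mathcal G$ has the same restrictions to both, when sites are matched in order within rows.

**LEMMA 4.** *Under* (IIb) *and* (III), *there are a nonempty compact set $\Omega\subset[0,1]^d$ and a point $x_0\notin\Omega$ with the following property. Let $U_1,\dots,U_K$ be disjoint nonempty relatively open subsets of $\Omega$, let $n\ge1$, and let $N$ be even. Then there are nonempty relatively open sets $U_{a,i}$, $a\le K$, $i\le N$, with disjoint closures and $\overline{U_{a,i}}\subset U_a$, and an $n$-regular class $\mathcal G$, such that for every choice of points $x_{a,i}\in U_{a,i}$ the restriction of $H$ to the array $(x_{a,i})$, with $o=x_0$, is $\mathcal G$.*

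This lemma uses standard ideas from model theory: the extraction of thresholds, due to Shelah and Hodges, and indiscernible sequences [see Simon (2015)]. Alon, Livni, Malliaris and Moran (2019) combined thresholds with Ramsey's theorem to obtain a different lower bound in learning theory.

Our distribution will have an atom at $x_0$, which forces AdaBoost to maximize the margin on the other observations. For a sample with at least one $X_i\neq x_0$, define

$$\rho=\max\Bigl\{\min_{i:X_i\ne x_0}Z_iG(X_i):\ G\in\operatorname{conv}H,\ G(x_0)=0\Bigr\}.\tag{3}$$

**LEMMA 5.** *Suppose that $x_0$ occurs in the sample with both labels and that $\rho>0$. Then $G^t=F_n^t/\sum_{s\le t}\alpha_s$ satisfies*

$$G^t(x_0)\to0,\qquad\liminf_{t\to\infty}\min_{i:X_i\ne x_0}Z_iG^t(X_i)\ge\rho.$$

Ji and Telgarsky (2019) prove an analogous statement for gradient descent on nonseparable data.

**PROPOSITION 2** (Large margins force errors). *There are $\delta_1>0$ and an integer $J$, depending only on $V$ and $q$, with the following property. Fix $K$, let $n\ge n_0(K,V,q)$, let $N\ge n^6$ be a multiple of $(2V)^J$, and let $\mathcal G$ be $n$-regular. Draw $n$ independent sites, each equal to $o$ with probability $1/2$ and otherwise uniform. Label each $-1$ independently with probability $q$. Then, with probability at least $1/2$, both of the following hold.*

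(a) *The site $o$ receives both labels, no other site is drawn twice, and the value $\rho$ of* (3) *for $\mathcal G$ and $o$ is positive.*

(b) *For some $\zeta>0$, every $G\in\operatorname{conv}\mathcal G$ with $|G(o)|\le\zeta$ and $\min_{X_i\ne o}Z_iG(X_i)\ge\rho-\zeta$ is negative at $\delta_1KN$ or more sites of the rows.*

PROOF OF THEOREM 2. We construct nested families of relatively open sets, starting with $\Omega$ alone. Given the $K_s$ sets of stage $s$, choose $n_s\ge s$ and $N_s$ as required by Proposition 2. Apply Lemma 4 to obtain the $K_{s+1}=K_sN_s$ sets of the next stage.

Choose one point from each set of stage $s$, and let $\nu$ be a weak limit point, as $s\to\infty$, of the uniform distributions on these points. The closures at each stage lie inside the sets of the preceding stage, so $\nu$ gives mass exactly $1/K_s$ to each set of stage $s$. Let $P_X$ be the equal mixture of $\nu$ and the point mass at $x_0$.

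Take $n=n_s$. Recording which set of stage $s+1$ contains each $X_i\ne x_0$ gives the sampling scheme of Proposition 2. On the event described there, Lemma 5 shows that $G^t$ meets the two conditions in (b) for all large $t$.

For such a $t$, select one point from each set of stage $s+1$. If the set contains an observation, select that observation. Otherwise select a point where $G^t\ge0$, if there is one, and any point if there is none. The restriction of $G^t$ to these points and $x_0$ belongs to $\operatorname{conv}\mathcal G$. By (b), $G^t$ is therefore negative *throughout* at least $\delta_1K_{s+1}-n$ of the sets. For large $s$ it follows that $P_X[F_n^t<0]\ge\delta_1/4$.

Since $L^*=q$ and $L_\infty(F)=q+(1-2q)P_X[F<0]$, Fatou's lemma gives the theorem with $\delta_0=(1-2q)\delta_1/8$. □

PROOF OF PROPOSITION 2. Put

$$\beta=\frac{4V}q,\quad m=\lceil8\beta\rceil,\quad J=\lceil3072V\beta^2\rceil,\quad\pi=\frac{q^{m+2}}{4(m+2)},\quad\delta=\frac\pi{32\beta},\quad\omega=\frac1{4n}.$$

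*Step 1. A typical sample.* View each row as the interval $(1/2,N+1/2)$, and cut it into $(2V)^j$ equal *windows of level $j$*, for $0\le j\le J$. A *gap* is the interval between two successive sampled sites of a row. A *string* consists of $m+2$ successive sampled sites, all labeled $-1$. For large $n$, the following hold together with probability at least $1/2$.

(A1) The site $o$ receives both labels. The other observations are at distance at least $n^3$ from the ends of their row and from the other observations in it.

(A2) At least $qn/2$ gaps have opposite labels at their ends.

(A3) Each window of level $J$ contains at most $n/\{K(2V)^J\}$ sampled sites and at least $\pi n/\{K(2V)^J\}$ disjoint strings.

(A4) At most $\delta n$ gaps have length at most $\delta KN/n$.

Indeed, (A1) fails with probability $O(1/n)$ by a union bound. Properties (A2) and (A3) have probability tending to one by the law of large numbers, since the number of windows is fixed. The expected number of pairs of observations in a common row within distance $\delta KN/n$ is at most $(n^2/8)\{2\delta/n+1/(KN)\}\le\delta n/3$. So (A4) has probability at least $2/3$. We fix such a sample, and from now on $i$ runs over the observations other than those at $o$.

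*Step 2. Dual weights.* Every $g\in\mathcal G$ has at most $2V$ sign changes between adjacent sites, counted over all rows together. Otherwise there would be $V+1$ disjoint adjacent pairs on which $g$ takes both values. Choosing one site from each pair in all possible ways, and using (R3), would give a shattered set of size $V+1$.

An optimal $G$ in (3) therefore has total variation at most $4V$ along the rows. By (A2), $\rho\le\beta/n$.

By linear programming duality, there are a probability vector $(w_i)$ and a number $\mu$ such that, with $r_i=w_iZ_i$,

$$\operatorname{slack}(g):=\rho-\sum_ir_ig(X_i)-\mu g(o)\ge0\qquad(g\in\mathcal G).\tag{4}$$

Let $I$ be a set of successive sampled sites in a row. By (R2) and (R3), there are two members of $\mathcal G$ that differ by $2$ on $I$ and agree at $o$ and at all other sampled sites. Applying (4) to them and to their negatives gives

$$\Bigl|\sum_{i\in I}r_i\Bigr|\le\rho.\tag{5}$$

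In particular $w_i\le\rho$ for all $i$. Hence $\rho\ge1/n$, and (a) is proved.

*Step 3. Choice of windows.* A *jump position* is a point of a row at distance $1/4$ from a site. For such a point $u$, let $R(u)$ be the sum of the $r_i$ to the right of $u$ in that row. For a window $W$, let $M_1(W),\dots,M_4(W)$ be the maxima over $W$ of

$$R(u),\qquad-R(u),\qquad r_i,\qquad-r_i,\tag{6}$$

respectively, and let $\Phi(W)$ be their sum. By (5), $0\le\Phi(W)\le3\rho$. If $W_1,\dots,W_{2V}$ are the windows of the next level inside $W$, put

$$\Delta(W)=\sum_{l=1}^{2V}\{\Phi(W)-\Phi(W_l)\}.$$

Each difference $M_k(W)-M_k(W_l)$ is nonnegative. The averages of $\Delta$ over the levels $0,\dots,J-1$ telescope, and their sum is at most $6V\rho$. Fix a level at which the average is at most $6V\rho/J$. By Markov's inequality and the choice of $J$, at most a fraction $1/(16\beta)$ of its windows have $\Delta(W)>\omega/8$.

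By (5), the negative observations have total weight at least $(1-K\rho)/2\ge3/8$. Those with $w_i\ge\omega$ thus have total weight at least $1/8$. Since $w_i\le\beta/n$, (A3) shows that they occur in at least a fraction $1/(8\beta)$ of the windows of our level. So at least a fraction $1/(16\beta)$ of these windows satisfy

$$\Delta(W)\le\omega/8,\qquad M_4(W)\ge\omega,\qquad M_1(W)+M_2(W)\ge\omega.\tag{7}$$

By (A3), the windows satisfying (7) together contain at least $2\delta n$ disjoint strings.

*Step 4. Moving breakpoints.* Fix $g\in\mathcal G$. A maximal run of equal values of $g$ in a row is *long* if it has at least $n$ sites, and *short* otherwise. Short runs occupy at most $(2V+1)n<n^3$ sites of a row. By (A1), no sampled site precedes the first long run or follows the last. Also, the possibly empty stretch between two successive long runs contains at most one sampled site. We assign *breakpoints* to these stretches as follows.

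- If the two long runs have different signs, the stretch has an upward or a downward *jump*. When the stretch contains a sampled site $x$, we place the jump at $x-1/4$ or $x+1/4$, so as to reproduce $g(x)$. Otherwise we place it $1/4$ after the first of the two runs.
- If the two long runs have the same sign, and the stretch contains a sampled site at which $g$ has the other sign, there is an upward or a downward *spike* at that site.

There are at most $2V$ breakpoints. Give upward jumps, downward jumps, upward spikes and downward spikes the respective *values* in (6). The contribution of a row to $\sum_ir_ig(X_i)$ is twice the sum of the values of its breakpoints, plus a term that depends only on the sign of its first long run.

The *shortfall* of a breakpoint of the $k$th kind in $W$ is $M_k(W)$ minus its value. We claim that

$$\operatorname{slack}(g)\ge2\{\text{sum of the shortfalls of }g\text{ in }W\}-2\Delta(W).\tag{8}$$

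To prove this, move the $l$th breakpoint in $W$ to a position in $W_l$ where its value is largest, for each $l$. The order of the breakpoints is unchanged. The resulting sequence of signs on the sampled sites of the row is a subsequence of the values of $g$ on that row: each constant part can be taken from a long run, and each spike from its old site. By (R3), some $g'\in\mathcal G$ has these signs and agrees with $g$ at $o$ and at the sampled sites of the other rows. The move increases the total value by at least the sum of the shortfalls minus $\Delta(W)$. So $\operatorname{slack}(g')\ge0$ gives (8).

*Step 5. Each string causes errors.* Let $G=\sum_ga_gg$ be a convex combination as in (b). By (4),

$$\sum_ga_g\operatorname{slack}(g)\le(1+|\mu|)\zeta.$$

Choose $\zeta\le\rho/2$ so small that the right side is less than $\rho\omega/32$. Call a gap *spoiled* if $G<0$ on at least half of its interior sites. We show that every string in a window $W$ satisfying (7) contains a spoiled gap.

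By (5), one of the $m$ inner sites $x$ of the string has weight $w\le\rho/m\le\omega/2$. Since $R(x-1/4)=R(x+1/4)-w$, (7) gives

$$\{M_1(W)-R(x+1/4)\}+\{M_2(W)+R(x-1/4)\}\ge\omega/2.$$

Suppose the first brace is at least $\omega/4$. Then an upward jump in the gap to the right of $x$ has shortfall at least $\omega/4$. So does a downward spike at $x$, because $M_4(W)-w\ge\omega/2$.

Assume that this gap is not spoiled. It then has at least $(n^3-1)/2$ interior sites with $G\ge0$. By averaging, one of these sites $y$ satisfies

$$\sum\{a_g:\ y\text{ lies in a short run of }g\}\le\frac{2(2V+1)n}{n^3-1}\le\frac\rho8.$$

Since $G(y)-G(x)\ge\rho/2$, the functions with $g(x)=-1$ and $g(y)=+1$ have total coefficient at least $\rho/4$. Those for which $y$ also lies in a long run have total coefficient at least $\rho/8$. Each of the latter has a downward spike at $x$ or an upward jump between $x$ and $y$. By (7) and (8), its slack is at least $\omega/4$. Hence $\sum_ga_g\operatorname{slack}(g)\ge\rho\omega/32$, a contradiction.

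If instead the second brace is at least $\omega/4$, the same argument applies to downward jumps in the gap to the left of $x$.

We have found at least $2\delta n$ spoiled gaps. By (A4), at least $\delta n$ of them are longer than $\delta KN/n$, and each of these contains at least $\delta KN/(4n)$ sites with $G<0$. This proves (b) with $\delta_1=\delta^2/4$. □

## 5. Proof of secondary lemmas.

PROOF OF LEMMA 1. The diameters of $Q_*$ and of the districts tend to zero, and the least number of cells in a district tends to infinity.

At most $n^2$ specks have probability greater than $n^{-2}$. Their union has volume at most $n^{-2}$, so by (I) its probability tends to zero. An observation in any other speck shares that speck with probability at most $1/n$. As $P_X(Q_*)\to0$, the expected fraction of observations that are not good tends to zero.

There are at most $n^{1/2}$ cells. By the Cauchy–Schwarz inequality, the expected total absolute difference between the empirical and true probabilities of the pairs (cell, label) is at most $\sqrt2\,n^{-1/4}$. In particular, the largest fraction of the observations in one cell is $o_p(1)$.

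Averages of an integrable function over partitions whose mesh tends to zero converge to it in $L_1$. Together these facts give $\|\hat p_\pm-p_\pm\|_1=o_p(1)$. Averaging over districts is a contraction in $L_1$, so also $\|\bar p_\pm-p_\pm\|_1=o_p(1)$. □

PROOF OF LEMMA 2. (a) The function $\ell$ is continuous, concave and nondecreasing, with $\ell(0)=0$ and $\ell(\theta)\le\theta$. It increases strictly until it reaches $\ell(\infty)$. So $\vartheta$ is its inverse on $(0,\ell(\infty)]$ and is infinite beyond. Where $\vartheta$ is finite, $\kappa=\ell(\vartheta)/\vartheta$, which is nonincreasing in $\vartheta$ by concavity. This proves all but the last assertion. For that one, note that $\theta v<\sqrt{uv}$ implies $\sqrt{uv}<u/\theta$.

(b) Omit the subscript $Q$. If $v=0$, then $\psi=0$. Otherwise put $x=\sqrt{u/v}\ge1$. The derivative in $b$ vanishes at $e^b=x$ if $\theta\ge x$, and at $e^b=x^2/\theta$ if $\theta<x$. Therefore

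$$\psi(\theta)=2\min\{\sqrt{uv},\theta v\}+2\theta v\log_+(x/\theta).\tag{9}$$

If $\theta\ge1$, then $\varphi_\theta(0)=1$ and (9) is at most $2vx$. If $\theta<1$, then (9) equals $2v\theta(1+\log x-\log\theta)$, which is at most $2vx\,\theta(1-\log\theta)=2\sqrt{uv}\,\varphi_\theta(0)$.

(c) Substituting first $c=e^{-x}$ and then $c=\ell(y)$, we get

$$\int_0^\lambda\kappa(x)\,dx=\int_{e^{-\lambda}}^1\frac{dc}{\vartheta(c)}\le\int_\theta^\infty\frac{\ell'(y)}y\,dy=\frac2n\sum_{Q:v_Q>0}v_Q\log_+\frac{\sqrt{u_Q/v_Q}}\theta.$$

Now compare with (9). □

PROOF OF LEMMA 3. Omit the time index $t-1$ from $w$, $r$, $c$ and $\lambda$. For $\sigma=\pm1$, let $e_\sigma$ be the maximum of $\sigma r(A)$ over those $A\in\mathcal A$ that are contained in a cell. It is nonnegative, since some specks contain no observation. Put $e_*=\min(e_+,e_-)$.

Let $\omega_Q^z$ be the largest weight of a good observation with label $z$ in $Q$, or zero if there is none. Taking $A$ to be the speck of that observation gives $\omega_Q^z\le e_z$. Taking $A$ to be $Q$ minus that speck, or $Q$ itself if there is none, gives

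$$\omega_Q^z-z\,r(Q)\le e_{-z}.$$

The numbers $r(Q)$ in a district $D$ add up to $r(D)$, and $|r(D)|\le M/n$ by (1). Also $n\omega_Q^z\le M$ by (1). Thus, for both labels and in every district, the average of $n\omega_Q^z$ over the cells is at most

$$y:=\min\{ne_*+M\varepsilon_n,\,M\}.$$

We next bound $y$ from below. Let $W_Q^\pm$ be the total weight of the good observations with label $\pm1$ in $Q$. The difference $|W_Q^+-W_Q^-|$ is at most $|r(Q)|$ plus the weight of the other observations in $Q$. By (1), and because there are at most $n^{1/2}$ cells,

$$1\le2M\varepsilon_n+2\sum_Q\min(W_Q^+,W_Q^-).\tag{10}$$

Since $s_i^{t-1}\ge0$ and $B^{t-1}$ is constant on $Q$, we have $W_Q^+W_Q^-\le n_Q^+n_Q^-/(nc)^2$. So

$$n\min(W_Q^+,W_Q^-)\le\Gamma(n_Q^+,n_Q^-;\,n\omega_Q^+,n\omega_Q^-),\qquad\Gamma(u,v;x,x')=\min\{\sqrt{uv}/c,\ ux,\ vx'\}.$$

For $0\le x,x'\le M$, the function $\Gamma$ is concave and nondecreasing in each of $u$ and $v$, and lies between $0$ and $M\min(u,v)$. It is therefore $M$-Lipschitz in each of them, whatever the value of $c$. It is also concave and nondecreasing in $(x,x')$.

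Replace the counts $n_Q^\pm$ by their district averages, apply Jensen's inequality in $(x,x')$ within each district, and then restore the counts. The cells of a district have equal volumes, so each replacement changes $n^{-1}\sum_Q\Gamma$ by at most $M\sum_\pm\|\hat p_\pm-\bar p_\pm\|_1\le M\varepsilon_n$. From (10),

$$1-6M\varepsilon_n\le\frac2n\sum_Q\Gamma(n_Q^+,n_Q^-;y,y)=\frac{\ell(cy)}c\le y.$$

It follows that $cy\ge\vartheta(c(1-6M\varepsilon_n))$. If $\varepsilon$ is small enough, the monotonicity of $\kappa$ gives

$$y\,\kappa(\lambda+\delta)\ge1-6M\varepsilon_n,\qquad y\ge1/2.\tag{11}$$

Finally, write $f^t=\sigma(2I_A-1)$. Because $t$ is a spike round, $A$ lies in a cell, and optimality gives $\sigma r(A)\ge e_*$. Choose $A'\in\mathcal A$ inside a cell with $-\sigma r(A')\ge e_*$. Each of these two sets has weight at most $M\varepsilon_n$. By Preparatory Lemma 1, round $t$ changes each of $r(A)$ and $r(A')$ by at most

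$$M\varepsilon_n\gamma_t/(1-\gamma_t)\le2M^2\varepsilon_n/n.$$

Let $f'=-\sigma(2I_{A'}-1)$. Since $r^t(f^t)=0$,

$$\gamma_{t+1}\ge r^t(f')=r^t(f'+f^t)=2\sigma\{r^t(A)-r^t(A')\}\ge4e_*-8M^2\varepsilon_n/n.$$

Hence $n\gamma_{t+1}\ge4y-12M^2\varepsilon_n\ge4y(1-6M^2\varepsilon_n)$. Together with (11), this proves the lemma. □

PROOF OF LEMMA 4. By Lusin's theorem, all members of $H_0$ are continuous on some compact subset of $(0,1)^d$ of positive Lebesgue measure. Let $\Omega$ be the support of Lebesgue measure restricted to this subset, and let $x_0=0$. Open sets below are nonempty and relatively open in $\Omega$. As $\Omega$ has no isolated points, (III) shows that each open set is split by some member of $H_0$ into two open sets.

We first find thresholds in any open set $U$. Call $H'\subset H_0$ *rich on $U$* if every open subset of $U$ is split by a member of $H'$. If $H'$ is rich on $U$ and is divided into two parts, then one part is rich on some open subset of $U$. Indeed, if the first part fails to split an open $U'\subset U$, then the second part is rich on $U'$.

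Choose $x_1\in U$, and divide $H_0$ according to the value at $x_1$. For some sign $s_1$, the class $H_1=\{h\in H_0:h(x_1)=s_1\}$ is rich on an open $U'\subset U$. Choose $h_1\in H_1$ that splits $U'$, and repeat with $H_1$ and $U'\cap\{h_1=-s_1\}$. This produces sequences with

$$h_k(x_i)=s_i\quad(i\le k),\qquad h_k(x_i)=-s_k\quad(i>k).$$

Along a subsequence on which $s_i$ is constant, the $h_k$ are thresholds.

Take $N'$ such points in each $U_a$, where $N'$ is large. By continuity, the thresholds persist when the points vary in sufficiently small disjoint neighborhoods. Within these neighborhoods, choose the points so as to maximize the number of restrictions of $H$ to the points together with $x_0$. Each restriction is realized by a member of $H_0$, so it persists under small perturbations of the points. By maximality, no new restriction can appear. The set of restrictions is therefore constant on a product of smaller neighborhoods, which we may take to have disjoint closures inside the $U_a$.

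The product Ramsey theorem [Graham, Rothschild and Spencer (1990), Section 5.1] states the following. Fix sizes $k_1,\dots,k_K$, and color the tuples $(A_1,\dots,A_K)$, where $A_a\subset\{1,\dots,N'\}$ and $|A_a|=k_a$, with a fixed finite number of colors. If $N'$ is large enough, there are $K$ subsets of any prescribed size within which all tuples have the same color.

Apply this theorem successively to all size vectors in $\{0,\dots,n\}^K$. Color each tuple by the set of restrictions of $H$ to its points and $x_0$. For large $N'$, we are left with $N$ neighborhoods in each row that satisfy (R3). Properties (R1) and (R2) are inherited. □

PROOF OF LEMMA 5. Let $k_\pm\ge1$ count the two labels at $x_0$, and put $c_*=2\sqrt{k_+k_-}/n$. Write $c_t=b_t^++b_t^-+u_t$, where $b_t^\pm$ are the contributions of the two labels at $x_0$ and $u_t$ is that of the other observations. Then

$$D_t:=c_t-c_*=\Bigl(\sqrt{b_t^+}-\sqrt{b_t^-}\Bigr)^2+u_t.$$

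Adding a large multiple of an optimizer of (3) to a suitable multiple of any hypothesis shows that $\inf C_n=c_*$ over the span of $H$. By Preparatory Lemma 2, $D_t\to0$. Thus $u_t\to0$, which forces $A_t:=\sum_{s\le t}\alpha_s\to\infty$. Since $c_*>0$, we also have $\gamma_t\to0$ and $\alpha_t/\gamma_t\to1$. Moreover $F_n^t(x_0)$ stays bounded, so $G^t(x_0)\to0$.

Let $H'=\{h\in H:h(x_0)=1\}$, and let $h^t$ be the one of $\pm f^t$ that lies in $H'$. For $h\in H'$,

$$c_tr^t(h)=b_t^+-b_t^-+u_t\tilde r^t(h),\tag{12}$$

where $\tilde r^t$ is defined like $r^t$, using only the observations away from $x_0$ and renormalizing their weights.

As $h^t$ maximizes $|r^{t-1}|$, (12) shows that it either maximizes or minimizes $\tilde r^{t-1}$ over $H'$. An optimizer of (3) has half of its mass on $H'$ and half on $-H'$. So the maximum and the minimum of $\tilde r^{t-1}$ over $H'$ differ by at least $2\rho$. Also $\sup_h|\tilde r^t(h)-\tilde r^{t-1}(h)|\le e^{2\alpha_t}-1\to0$. Using $r^t(h^t)=0$, we conclude that

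$$c_t\gamma_{t+1}=u_t\max_{h\in H'}|\tilde r^t(h)-\tilde r^t(h^t)|\ge\{2\rho-o(1)\}u_t.$$

The identity $r^t(h^t)=0$ and (12) also give $|b_t^+-b_t^-|\le u_t$. Hence $u_t\le D_t\le u_t+u_t^2/(2c_*)$. Therefore

$$D_t-D_{t+1}\ge c_t\gamma_{t+1}^2/2\ge\{\rho-o(1)\}\alpha_{t+1}D_t.$$

Iterating gives $-\log u_t\ge\{\rho-o(1)\}A_t$. The lemma follows, because $Z_iF_n^t(X_i)\ge-\log(nu_t)$ whenever $X_i\ne x_0$. □

## 6. A lemma related to conditions (IIa)–(IIc).

**LEMMA 6.** *We have $VC(H^*)\le9$. Under* (I), *$H^*$ satisfies* (IIa) *and* (IIc), *and the infimum of $Ee^{-ZF(X)}$ over its span is $2\int\sqrt{p_+p_-}$.*

PROOF. Any two cubes of the list are nested or disjoint. They therefore cut out at most $2k$ subsets of a set of $k$ points, counting the empty set. So $H^*$ has at most $8k^2$ restrictions to such a set, and $8k^2<2^k$ for $k=10$.

Each cube has finitely many children, and $P_X(Q_j)\to0$ under (I). Every sequence of distinct members of $H^*$ thus has a subsequence converging in $L_2(P_X)$ to one of the constants $\pm1\in H^*$. This proves (IIc).

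The span contains the indicator of every cube in the list, and successive generations of cubes form partitions whose mesh tends to zero. So the span approximates every continuous function uniformly, which gives (IIa). It follows that every bounded Borel function is an almost everywhere limit of a uniformly bounded sequence from the span.

Finally, $Ee^{-ZF(X)}=\int(p_+e^{-F}+p_-e^F)\ge2\int\sqrt{p_+p_-}$. By dominated convergence, the lower bound is approached by truncations of $\frac12\log(p_+/p_-)$, and hence by members of the span. □
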